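# The Virtue of Complexity with Correlated Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly, Malamud, and Zhou prove that optimally shrunk return forecasts improve with model size, provided that included and omitted signals are asymptotically uncorrelated and that all submodels share one eigenvalue distribution. We show that neither condition is needed in complex models if signals enter in random order. For any bounded signal covariance, the out-of-sample $R^2$ and Sharpe ratio increase strictly beyond explicit complexity thresholds that do not depend on the correlations. For standardized signals, both thresholds are optimal up to constant factors. We also correct the curvature claim of the original theorem: under its hypotheses, the optimal $R^2$ is strictly convex in model size.

**Keywords:** Market timing, ridge regression, model mis-specification, random matrix theory
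**JEL:** C58, G11, G12

## 1 Introduction

Return prediction models with more parameters than observations are now common in finance. Their main theoretical support is the "virtue of complexity" theorem of Kelly, Malamud, and Zhou (2024, henceforth KMZ), which is Theorem 7 in their working paper and Theorem 1 in the published article. That theorem requires the signals in a model to be essentially uncorrelated with the signals left out.

Consider an analyst who has $T$ observations of

$$R_{t+1}=S_t'\beta+\varepsilon_{t+1},\tag{1}$$

where the $P$ signals $S_t$ have covariance $\Psi$. She runs a ridge regression on $P_1$ of the signals and uses the forecast to time the market. KMZ show that her optimally tuned performance increases in $P_1$ under two hypotheses. The covariance $\Psi_{1,1}$ of the included signals must have a limiting eigenvalue distribution that is independent of $P_1/P$. Their covariance with the omitted signals must satisfy $\operatorname{tr}(\Psi_{1,2}\Psi_{2,1})=o(P)$.

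The second hypothesis turns the omitted signals into noise. If the analyst picks signals at random, it forces $\sum_{i\ne j}\Psi_{ij}^2=o(P)$, which excludes even $\Psi_{ij}=2^{-|i-j|}$. With correlated signals, a new regressor also changes how strongly the old information is shrunk, and a single penalty cannot undo this. Should the analyst still prefer the larger model?

We prove that she should, once the model is complex enough. Take standardized signals, and let $b$ be the ratio of predictable to unpredictable return variance. Whatever the correlations, the tuned $R^2$ is strictly increasing for $P_1/T>5b$, and the tuned Sharpe ratio is strictly increasing for $P_1/T>200\max\{1,b\}$.

Three further conclusions follow. First, if the true model is sufficiently complex, both criteria increase over the entire range of model sizes. Second, the thresholds cannot be dropped in general. The constant 5 cannot be lowered below 1, and the order $\max\{1,b\}$ is also optimal. Third, the concavity asserted in the KMZ theorem is incorrect. Under its hypotheses the tuned $R^2$ is strictly convex, and we find the exact level of predictability up to which the tuned Sharpe ratio is always concave.

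The technical difficulty is that a random submatrix of an arbitrary $\Psi$ has no tractable limiting spectrum. We never compute one. We write the marginal value of complexity as a sum of squares less an interaction term, and bound the interaction by that same sum of squares.

The closest work besides KMZ concerns monotonicity of tuned ridge risk. Nakkiran et al. (2021) prove monotonicity in model size for random projections of isotropic covariates. Simon et al. (2024) allow any spectrum and target, under a Gaussian universality ansatz for the features, and Ruben et al. (2024) treat ensembles of such models. Patil and LeJeune (2024) derive risk formulas for projections that are asymptotically free of the covariance. These settings make features statistically interchangeable, which ours does not. From Simon et al., and from the sample-size analysis of Patil and Du (2023), we take the idea of comparing models through their effective shrinkage.

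In finance, Kelly and Malamud (2025) extend the KMZ formulas to deterministic coefficients, and Cartea, Jin, and Shi (2025) study noisy features. Dörsek (2026) obtains a virtue of complexity in a Hilbert space model in which estimation error vanishes, whereas here it persists. The empirical evidence is debated (Nagel, 2025; Guo et al., 2026), and our results concern only the theory.

Section 2 sets out the environment and Section 3 gives the limiting performance formulas. Section 4 contains the main theorem, Section 5 treats curvature, and Section 6 concludes. All proofs are in the Appendix.

## 2 Environment

### 2.1 Returns and Signals

**Assumption 1** *Returns follow (1) with $S_t=\Psi^{1/2}X_t$. The variables $X_{i,t}$, $\varepsilon_t$, and $\sqrt{P/b}\,\beta_i$ are mutually independent, with mean zero, unit variance, and uniformly bounded fourth moments. Here $b>0$ is fixed.*

This is the KMZ return model, with independence across coordinates made explicit.

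**Assumption 2** *The matrix $\Psi$ is positive semi-definite, with $\|\Psi\|_{op}\le\Lambda$ for a fixed $\Lambda$, $\Psi_{ii}\le1$, and $P^{-1}\operatorname{tr}\Psi\to\psi>0$.*

The bound on the diagonal is a choice of units. We call signals *standardized* if all $\Psi_{ii}=1$. The limiting return variance is $V=1+b\psi$.

**Assumption 3** *The signals are put in uniformly random order, independently of everything else, and the analyst uses the first $P_1$ of them, $S_t^{(1)}$.*

Assumption 3 does not restrict the data, since the analyst can enforce it by shuffling. We let $P/T\to c>0$ and $P_1/P\to q\in(0,1]$, so the empirical model has complexity $cq$.

### 2.2 Timing Strategies and Their Performance

Given a penalty $z>0$, the analyst holds the position $\hat\pi_t=\hat\beta(z)'S_t^{(1)}$, where

$$\hat\beta(z)=\Big(zI+T^{-1}\sum_tS_t^{(1)}S_t^{(1)\prime}\Big)^{-1}T^{-1}\sum_tS_t^{(1)}R_{t+1}.$$

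As in KMZ, the performance criteria are

$$R^2=1-\frac{E[(R_{t+1}-\hat\pi_t)^2]}{V},\qquad SR=\frac{E[\hat\pi_tR_{t+1}]}{\sqrt{E[(\hat\pi_tR_{t+1})^2]}}.$$

These expectations are over a fresh observation, given $\beta$, the training sample, and the ordering.

## 3 Out-of-sample Performance and Random Matrices

Let $v_i$ be the $i$th column of $\Psi^{1/2}$, so that $|v_i|\le1$ and $\sum_iv_iv_i'=\Psi$. For a set $A$ of included signals and an *effective shrinkage* $\kappa>0$, define

$$K=\sum_{i\in A}v_iv_i',\qquad G=\kappa(\kappa I+K)^{-1},\qquad F=I-G.$$

Let $A$ contain each index independently with probability $q$, and put

$$a_j=P^{-1}E\operatorname{tr}(\Psi G^j),\qquad d_j=T^{-1}E\operatorname{tr}F^j,\qquad j=1,2.$$

From these we form

$$m=\frac{1+ba_2}{1-d_2},\qquad \mathcal E=b(\psi-a_1),\qquad \mathcal L=m-V+2\mathcal E,\qquad \rho=\frac{\mathcal E^2}{\mathcal L}.\tag{2}$$

**Proposition 1** *Under Assumptions 1–3, fix $z>0$ and let $\kappa$ solve $z=\kappa(1-d_1)$. Up to errors that vanish in probability, the mean squared error is $m$, the expected timing return is $\mathcal E$, the leverage $E[\hat\pi_t^2]$ is $\mathcal L$, and*

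$$R^2=1-m/V,\qquad SR=(2+V/\rho)^{-1/2}.$$

*The same holds for a deterministic ordering, with $A$ the set of included signals, provided $\mathcal E$ stays bounded away from zero.*

Formulas of this kind are standard (Rubio and Mestre, 2011; Hastie et al., 2022; Proposition 5 of KMZ). We include a proof under our assumptions.

The functions $a_j,d_j$ are Lipschitz in $(q,\log\kappa)$, uniformly in $P$. We pass to any subsequence along which they converge, and write $R^2(z;q)$ and $SR(z;q)$ for the resulting limits. Tuned performance is

$$R_*^2(q)=\sup_{z>0}R^2(z;q),\qquad SR_*(q)=\sup_{z>0}SR(z;q).$$

Under the KMZ hypotheses a single penalty attains both suprema. With correlated signals, each criterion must be tuned separately.

## 4 Complexity and Correlated Signals

### 4.1 The Main Result

**Theorem 2 (Virtue of Complexity with Correlated Signals)** *Under Assumptions 1–3:*

*(i) $R^2_*(q)$ is strictly increasing on the set of $q$ with $cq>5b$.*

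*(ii) $SR_*(q)$ is strictly increasing on the set of $q$ with $cq>200\max\{b,1/\psi\}$.*

*(iii) If signals are standardized, there is a constant $c_0(b,\Lambda)$ such that, for $c>c_0$, both functions are strictly increasing on all of $(0,1]$.*

The thresholds in (i) and (ii) involve neither the correlations nor $\Lambda$. At the KMZ calibration $b=0.2$, part (i) covers the whole regime $cq>1$. The constant 200 is conservative.

To see the mechanism, raise $q$ and $\kappa$ in proportion. The mean of $K/\kappa$ stays fixed while its sampling noise falls, so the larger model implements the same shrinkage rule more accurately. This helps if the rule is close to the ideal one. The proof shows that, above the thresholds, tuning brings it close enough.

### 4.2 When Complexity Hurts

**Proposition 3** *There are standardized signals satisfying Assumptions 1–3 with the following properties.*

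*(i) Given $b>0$ and $0<y_1<y_2\le1$, one can choose $c$ and $\Psi$ so that both $R_*^2$ and $SR_*$ are strictly lower at $cq=y_2b$ than at $cq=y_1b$.*

*(ii) One can choose a single $c$ and $\Psi$ so that $SR_*(1/2)<SR_*(1/4)$ for all sufficiently small $b$.*

For standardized signals, the best universal threshold for $R^2$ therefore lies between $b$ and $5b$. The best threshold for the Sharpe ratio has order $\max\{1,b\}$, so it does not vanish when predictability is weak.

The examples mix large clusters of duplicate signals with a few isolated ones. The clusters call for light shrinkage, under which each added isolated signal is overfit. The resulting declines are small, but they rule out an unconditional theorem.

Some restriction on the ordering is also necessary, at every level of complexity. Suppose signals come in identical pairs, and the analyst takes one from each pair before any duplicates. Then $R^2_*(1/2)=R^2_*(1)$, and performance is strictly lower in between (Appendix E).

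## 5 The Shape of VoC Curves

KMZ call a plot of performance against $q$ a VoC curve, and state that both tuned curves are concave. Their argument holds $z$ fixed, whereas the optimal penalty $z_*=c(1+b\psi(1-q))/b$ falls with $q$. Accounting for this reverses the curvature of $R^2$.

**Proposition 4** *Replace Assumption 3 with the KMZ hypotheses: the ordering is deterministic, the limiting eigenvalue distribution $H$ of $\Psi_{1,1}$ does not depend on $q$, and $\operatorname{tr}(\Psi_{1,2}\Psi_{2,1})=o(P)$. Let $\bar R^2=b\psi/V$ be the infeasible $R^2$.*

*(i) $R^2_*(q)$ is strictly increasing and strictly convex.*

*(ii) $SR_*(q)$ is concave in every model with a given $\bar R^2$ if and only if*

$$\bar R^2\le\min_{1/4<r<1}\frac{r^2(16r+5)}{(6r+1)(4r-1)}\approx0.8087.$$

For example, the KMZ calibration $\Psi=I$, $b=0.2$, $c=10$ gives $R_*^2(q)=(61-\sqrt{3721-40q})/120$. Their monotonicity conclusion is unaffected, and their concavity conclusion for the Sharpe ratio holds at any plausible level of return predictability.

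## 6 Conclusion

The virtue of complexity does not require omitted signals to be uncorrelated with included ones. Under random ordering, correlation can make an additional signal harmful only below a complexity threshold, and we have determined the order of that threshold for both criteria. The exact constants remain open. We have also retained the KMZ assumption that predictability is spread evenly across signals, which our proofs use.

# APPENDIX

## A Proof of Proposition 1

For vectors as in Assumption 1, $\operatorname{Var}(x'Lx)=O(\operatorname{tr}L'L)$. We use this bound on quadratic forms throughout.

First fix $A$. Let $X$ be the $T\times P$ matrix with rows $X_t'$, let $\hat\Sigma=X'X/T$, and let $f=\Psi^{1/2}\beta$. The forecast at a fresh $x$ is $x'\hat f$, where

$$\hat f=KX'(zTI+XKX')^{-1}(Xf+\varepsilon).$$

Latała (2005) shows that independent centered entries with bounded fourth moments give $E\|X\|_{op}=O(\sqrt T+\sqrt P)$. Replacing $K$ by $K+\epsilon I$ therefore changes $\hat f$ by $\epsilon\,O_p(1)$. It changes $m,\mathcal E,\mathcal L$ by $O(\epsilon)$, because $\kappa\ge z$ is bounded, $1-d_2\ge z/\kappa$, and $1-z/\kappa-d_1$ has slope at least $z/\kappa^2$ in $\kappa$. So we may assume $K\succeq\epsilon I$.

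For $s$ near zero, define

$$C=(zK^{-1}+sI+\hat\Sigma)^{-1},\qquad \bar C=(zK^{-1}+(s+y)I)^{-1},$$

where $y>0$ solves $y(1+T^{-1}\operatorname{tr}\bar C)=1$. We claim that $P^{-1}\operatorname{tr}L(C-\bar C)\to0$ in $L^1$ for bounded deterministic $L$.

Let $\tilde y=1/(1+T^{-1}E\operatorname{tr}C)$, and let $\tilde C$ be $\bar C$ with $\tilde y$ in place of $y$. Deleting observation $t$ gives a matrix $C_t$ that differs from $C$ by a bounded rank-one matrix. Hence $T^{-1}\operatorname{tr}C$ has variance $O(1/T)$, by the Efron–Stein (1981) inequality. The Sherman–Morrison formula then gives

$$\frac1P\operatorname{tr}(LC\hat\Sigma\tilde C)=\frac1T\sum_t\frac{P^{-1}X_t'\tilde CLC_tX_t}{1+T^{-1}X_t'C_tX_t}=\frac{\tilde y}P\operatorname{tr}(LC\tilde C)+o_{L^1}(1).$$

Since $\tilde C-C=C(\hat\Sigma-\tilde yI)\tilde C$, the claim holds for $\tilde C$. Taking $L=I$ shows that $\tilde y$ solves the equation for $y$ up to $o(1)$. The left side of that equation has slope at least one, so $\tilde y-y\to0$, and the claim follows.

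For $L\succeq0$, $\operatorname{tr}LC$ is convex in $s$, so the claim may be differentiated in $s$. At $s=0$,

$$y=z/\kappa=1-d_1,\qquad \bar C=F/y,\qquad z\bar CK^{-1}=G,\qquad 1+\partial_sy=\frac1{1-d_2}.$$

Thus $C^2$ may be replaced by $\bar C^2/(1-d_2)$ in normalized traces.

Now $\hat f=f-zCK^{-1}f+CX'\varepsilon/T$. Concentration of quadratic forms in $(\beta,\varepsilon)$ gives $f'\hat f=\mathcal E+o_p(1)$ and

$$|\hat f-f|^2=\frac{bz^2}P\operatorname{tr}(K^{-1}\Psi K^{-1}C^2)+\frac1T\operatorname{tr}(C-zK^{-1}C^2)+o_p(1)=\frac{ba_2+d_2}{1-d_2}+o_p(1).$$

Together with $|f|^2\to b\psi$, this identifies $m$ and $\mathcal L$. The second moment of the timing return is

$$(1+|f|^2)|\hat f|^2+2(f'\hat f)^2+\sum_i(Ex_i^4-3)f_i^2\hat f_i^2.$$

The last sum vanishes because $E\sum_if_i^4=O(1/P)$. This gives the Sharpe ratio.

Finally, adding one index to $A$ changes each normalized trace by $O(1/P)$. Under Bernoulli sampling the traces therefore concentrate, by Efron–Stein. A uniform set of size $P_1$ can be coupled with a Bernoulli set so that they differ in $o_p(P)$ indices. □

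## B Bounds on Optimal Shrinkage

In Appendices B and C, $P$ and $T$ are finite, $c=P/T$, and $\psi=P^{-1}\operatorname{tr}\Psi$. Call $\kappa$ *admissible* if $d_1\le1$. Equality corresponds to the ridgeless limit, and any value above an admissible one is admissible. Put

$$c_1=cq,\qquad \kappa_0=\frac{c_1m}b\ge\frac{c_1}b,\qquad \theta=d_2+(1-d_2)\frac{\mathcal L}{\mathcal E}>0.$$

Let $\mathcal L_0=b(\psi-2a_1+a_2)=bP^{-1}E\operatorname{tr}\Psi F^2$, so that $\mathcal L=\mathcal L_0+md_2$. Differentiating (2) along any variation of $(a_1,a_2,d_2)$ gives

$$\begin{aligned}-(1-d_2)\,\dot m&=2\dot{\mathcal E}-\dot{\mathcal L}_0-m\dot d_2,\\ (1-d_2)(\mathcal L/\mathcal E)^2\,\dot\rho&=2\theta\dot{\mathcal E}-\dot{\mathcal L}_0-m\dot d_2.\end{aligned}\tag{3}$$

Given $i$ and $A$, let $K_+$ and $K_-$ correspond to $A\cup\{i\}$ and $A\setminus\{i\}$. Define the measure $\sigma$ by $v_i'\phi(K_+)v_i=\int\phi(x)\,d\sigma$. Since $K_+\succeq v_iv_i'$,

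$$h_s:=\int\frac{d\sigma}{x+s}\le\frac1{1+s},\qquad\text{and hence}\qquad\int\frac{d\sigma}x\le1.\tag{4}$$

Write $\int\cdot\,d\bar\sigma$ for integration against $\sigma$ followed by averaging over $A$ and a uniform $i$. The total mass is $\psi$. By Sherman–Morrison, $(K_-+s)^{-1}v_i=(K_++s)^{-1}v_i/(1-h_s)$. At effective shrinkage $s$, with $r=1/(x+s)$, we therefore have

$$a_j=\int\omega_j(s)(sr)^j\,d\bar\sigma,\qquad d_1=c_1\int r\,d\bar\sigma,\qquad d_2=c_1\int xr^2\,d\bar\sigma.\tag{5}$$

The weights $\omega_j(s)=q+(1-q)(1-h_s)^{-j}$ are nonincreasing in $s$ and lie in $[1,(1+1/s)^j]$.

**Lemma 1** *Let $\kappa$ be admissible, with $\kappa_0$ evaluated at $\kappa$.*

*(i) If $d_1=1$, then $\kappa_0-\kappa\ge c_1/b$.*

*(ii) If $c_1\ge5b$ and $\kappa<k:=\kappa_0-2.4$, then $m(k)<m(\kappa)$.*

**Proof.** (i) By (5), $c_1a_2\ge\kappa(d_1-d_2)$. Hence $\kappa_0(1-d_2)=c_1/b+c_1a_2\ge c_1/b+\kappa(1-d_2)$.

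(ii) Since $k\ge2.6$, we have $k\omega_2(k)\le k+2+1/k\le\kappa_0$. The function $(\omega_2(k)s^2+\kappa_0x)r^2$ has $s$-derivative $2xr^3(\omega_2(k)s-\kappa_0)$, which is negative for $s<k$. Integrating, and using $\omega_2(\kappa)\ge\omega_2(k)$, we get

$$m(\kappa)=1+ba_2(\kappa)+m(\kappa)d_2(\kappa)>1+ba_2(k)+m(\kappa)d_2(k).$$

This rearranges to $m(\kappa)>m(k)$. □

**Lemma 2** *If $c_1\ge200\max\{b,1/\psi\}$ and $\kappa<40$ is admissible, then $\rho(\kappa)<\rho(40)$.*

**Proof.** Freeze the weights at $\omega_j=\omega_j(40)$, and let $h=h_{40}\le1/41$. Then $\omega_1-1\le1.1h$ and $\omega_2-1\le2.2h$. For $s\in[\kappa,40]$, a tilde marks a quantity computed from (2) and (5) with the frozen weights. Put $I_j=\int xr^j\,d\bar\sigma$ and $\bar r=I_2/I_1$. Admissibility gives $\tilde a_1\le41/c_1\le0.205\psi$ and $I_2\le1/c_1$, so

$$I_1\ge\psi-\tilde a_1\ge\psi/1.3,\qquad s\bar r\le0.26.\tag{6}$$

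*Step 1: $\rho(\kappa)\le\tilde\rho(\kappa)$.* Since $\omega_1(s)$ is nonincreasing, $a_1-a_2=\kappa\partial_\kappa a_1\le(1+\kappa)I_2$. Hence

$$\mathcal L-\mathcal E=md_2-b(a_1-a_2)\ge(c_1-41b)I_2>0.$$

It follows that $e\mapsto e^2/(m-V+2e)$ is increasing for $e\ge\mathcal E$. Freezing raises $\mathcal E$ and lowers $m$, while $\tilde{\mathcal L}\ge b(\psi-2\tilde a_1)>0$. Both changes raise $\rho$.

*Step 2: $\tilde\rho$ is strictly increasing on $[\kappa,40]$.* By (3), its derivative has the sign of

$$\mathcal D=\tilde\kappa_0I_3-s\int\omega_2xr^3\,d\bar\sigma-(1-d_2)(\tilde\kappa_0I_2-\tilde a_1+\tilde a_2)\,\gamma,\qquad \gamma=\frac{\int\omega_1xr^2\,d\bar\sigma}{\psi-\tilde a_1}.$$

Let $\Delta=I_3-(1-d_2)I_2\bar r$. Because $I_3-I_2\bar r=\int xr(r-\bar r)^2\,d\bar\sigma\ge0$,

$$\Delta\ge\int xr(r-\bar r)^2\,d\bar\sigma\qquad\text{and}\qquad\Delta\ge d_2I_3>0.$$

By Cauchy–Schwarz and (4),

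$$h_s^2\le\int xr^3\,d\sigma\int(1+s/x)\,d\sigma\le41\int xr^3\,d\sigma.$$

Since $h\le h_s$, the quantity $\eta=\int hr\,d\bar\sigma$ is at most $41I_3$. Therefore

$$\eta_0:=I_2\eta/\psi\le41d_2I_3/(c_1\psi)\le0.205\Delta.$$

Now use (6), the bounds $xr,\,sr,\,sh\le1$, and $r^2\le(r-\bar r)^2+2r\bar r$. They give

$$s\int(\omega_2-1)xr^3\,d\bar\sigma\le2.2\Delta+176\,\bar r\eta\le2.2\Delta+229\eta_0,$$

$$\tilde a_1-\tilde a_2\ge sI_2-88\eta,\qquad\gamma\le1.43\,I_2/\psi,$$

$$\gamma-\bar r=\frac{\int(\omega_1-1)(xr^2+\bar rsr)\,d\bar\sigma}{\psi-\tilde a_1}\le\frac{2\eta}\psi.$$

Substituting, and using $\tilde\kappa_0-s\ge160$,

$$\mathcal D\ge(\tilde\kappa_0-s)(\Delta-2\eta_0)-2.2\Delta-355\eta_0\ge(94.4-2.2-72.8)\Delta>0.$$

Since $\tilde\rho(40)=\rho(40)$, the lemma follows. □

## C The Marginal Value of Complexity

Fix $q$ and an admissible $\kappa$. Set $\tau=1/\kappa$, $u_i=\sqrt\tau\,v_i$, $\mu=\kappa_0/\kappa$, and

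$$Y=\tau K,\quad M=EY=q\tau\Psi,\quad N=M+\mu I,\quad\bar G=(I+M)^{-1},\quad\bar F=I-\bar G.$$

For random matrices we use the inner product $\langle L_1,L_2\rangle=E\operatorname{tr}(L_1'NL_2)$ and its norm $\|\cdot\|$.

Let $G_{-i}$ and $G_{+i}$ be $G$ with signal $i$ excluded and included. The matrix $\delta_i=G_{-i}-G_{+i}$ does not depend on whether $i\in A$. Define

$$Q=E\sum_{i\in A}\operatorname{tr}(N\delta_i^2),\qquad J=G\sum_{i\in A}u_iu_i'\delta_i,\qquad D=G-\bar G,\qquad B=ED.$$

For $i\in A$, the resolvent identity and Sherman–Morrison give

$$\delta_i=Gu_iu_i'(G+\delta_i)=(1+u_i'G_{-i}u_i)\,Gu_iu_i'G.$$

Since $GYG=GF$ and $|u_i|^2\le\tau$, the matrix $J$ is symmetric and

$$\sum_{i\in A}\delta_i=GF+J,\qquad0\preceq J\preceq\tau GF.\tag{7}$$

Let a dot denote the derivative $q\partial_q+(1+\alpha)\kappa\partial_\kappa$, with $\alpha$ to be chosen. We have $\kappa\partial_\kappa F=-GF$, and the Margulis–Russo identity $q\partial_qE\phi(F)=E\sum_{i\in A}[\phi(F)-\phi(F-\delta_i)]$.

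Put $\chi=b\kappa/(qP)$. The right side of the second line of (3) is the derivative of $\chi E\operatorname{tr}(2\theta MF-NF^2)$ with $\chi,\theta,M,N$ held fixed. By (7), it equals $\chi\Theta$, where

$$\Theta=Q-2\langle U,J\rangle+2\alpha\langle U,GF\rangle,\qquad U=F-\theta N^{-1}M.\tag{8}$$

The right side of the first line of (3) is the same expression with $\theta$ replaced by 1. Similarly, $\dot d_1=T^{-1}E\operatorname{tr}(J-\alpha GF)$, which is negative if $\alpha>\tau$.

We split $U=W-D$, where $W$ is a deterministic function of $M$:

$$\Omega:=NW=M(N\bar G-\theta I)=(1-\theta)M+(\mu-1)\bar F.\tag{9}$$

The next lemma controls the random part. Its bound on $B$ is an inversion bias estimate, of the kind studied by Dereziński et al. (2021).

**Lemma 3**

*(i) $\|J\|^2\le\tau Q/4$, $\|B\|^2\le\tau Q/4$, and $\|D\|^2\le(1+\tau/4)Q$.*

*(ii) $0\preceq ED^2\preceq B\preceq\tau\bar G$.*

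*(iii) For $L\in\{EJ,\,B,\,ED^2\}$, we have $\operatorname{tr}[(I+M)L^2]\le\zeta^2:=\tau(1+\tau)Q/\mu$.*

*(iv) The matrix $\tilde D=GF-\bar G\bar F$ satisfies $|\langle D,\tilde D\rangle|\le\|D\|^2$ and $E\tilde D=B-B\bar G-\bar GB-ED^2$.*

**Proof.** For random vectors $y_i,w_i$, the Cauchy–Schwarz inequality gives

$$\Big\|E\sum_iy_iw_i'\Big\|_F^2\le\Big\|E\sum_iy_iy_i'\Big\|_{op}\;E\sum_i|w_i|^2,\tag{10}$$

where $\|\cdot\|_F$ is the Frobenius norm. The same holds without expectations.

(i) We have $D=\bar G(M-Y)G$ and $E[(q-\mathbf 1_{i\in A})G]=q(1-q)E\delta_i$. Hence

$$B=(1-q)\,\bar G\,E\sum_{i\in A}u_iu_i'\delta_i.\tag{11}$$

Take $w_i=N^{1/2}\delta_iu_i$, so that $E\sum_{i\in A}|w_i|^2\le\tau Q$. For $JN^{1/2}$, apply (10) at each fixed $A$ with $y_i=Gu_i$, using $GF\preceq I/4$. For $BN^{1/2}$, apply it with $y_i=\bar Gu_i$, using $\bar GM\bar G\preceq I/4$. Efron–Stein, applied to each entry of $N^{1/2}G$, gives $\|D-B\|^2\le(1-q)Q$. Finally, $\|D\|^2=\|B\|^2+\|D-B\|^2$. These arguments remain valid with $I$ in place of $N$.

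(ii) Expanding the product shows that $E[DG^{-1}D]=B$. Since $G^{-1}\succeq I$, we get $ED^2\preceq B$. Next, if $C\succeq I$, $|u|^2\le\tau$, and $\xi$ is Bernoulli($q$), then Sherman–Morrison gives

$$E(C+\xi uu')^{-1}=\Big(C+\frac{q\,uu'}{1+(1-q)u'C^{-1}u}\Big)^{-1}\preceq\Big(C+\frac{q\,uu'}{1+\tau}\Big)^{-1}.$$

Applying this to one index at a time yields $EG\preceq(I+M/(1+\tau))^{-1}\preceq(1+\tau)\bar G$.

(iii) Take $w_i=\delta_iu_i$. Since $N\succeq\mu I$, we have $E\sum_{i\in A}|w_i|^2\le\tau Q/\mu$. For $EJ$, use (10) with $y_i=\bar G^{-1/2}Gu_i$ and $E[GF]\preceq EG\preceq(1+\tau)\bar G$. For $B$, use (11) with $y_i=\bar G^{1/2}u_i$. For $L=ED^2$, part (ii) gives $L^{1/2}(I+M)L^{1/2}\preceq\tau I$, and part (i) with weight $I$ gives $\operatorname{tr}L\le(1+\tau/4)Q/\mu$.

(iv) We have $\tilde D=D-DG-\bar GD$, which gives the mean. Both $\langle D,DG\rangle=E\operatorname{tr}(DND\,G)$ and $\langle D,\bar GD\rangle$ lie in $[0,\|D\|^2]$, the latter because $\bar G$ commutes with $N$. □

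**Lemma 4** *Replace $\theta$ by 1 in (8) and (9). If $\tau\le0.4$, $\mu\le2$, and $\langle U,GF\rangle=0$, then $\Theta\ge Q/25$.*

**Proof.** Let $\epsilon=\mu-1$, so that $\Omega=\epsilon\bar F$. If $\epsilon\le0$, then $\langle W,J\rangle=\operatorname{tr}(\Omega EJ)\le0$. Hence $2\langle U,J\rangle\le2\|D\|\|J\|\le\sqrt{0.44}\,Q$, which suffices.

Now let $0<\epsilon\le1$. We have $\epsilon\bar G\bar F=(I+\epsilon\bar G)W$. Since $\Omega\succeq0$, Lemma 3(ii) and (iv) give $\langle W,\tilde D\rangle\ge-2\langle\bar GW,B\rangle$. Expanding $0=\epsilon\langle W-D,\bar G\bar F+\tilde D\rangle$ therefore gives

$$\|W\|^2\le\langle W,B\rangle+3\epsilon\langle\bar GW,B\rangle-\epsilon\langle\bar GW,W\rangle+\epsilon\|D\|^2.$$

Also $\langle W,B\rangle\ge\epsilon\langle\bar GW,B\rangle$, because $(I-\epsilon\bar G)\Omega\succeq0$ and $B\succeq0$. Hence

$$\begin{aligned}\|U\|^2&=\|W\|^2-2\langle W,B\rangle+\|D\|^2\\&\le\mu\|D\|^2+\epsilon\big(2\langle\bar GW,B\rangle-\langle\bar GW,W\rangle\big)\\&\le2\|D\|^2+\|B\|^2\le2.3\,Q.\end{aligned}$$

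Thus $2\langle U,J\rangle\le\sqrt{0.4\cdot2.3}\,Q\le0.96\,Q$. □

**Lemma 5** *If $\kappa\ge40$ and $c_1\ge200b$, there is an $\alpha$ such that $\Theta\ge Q/10$, with $\alpha>\tau$ whenever $d_1=1$.*

**Proof.** We have $\chi\langle U,F\rangle=\mathcal L-\theta\mathcal E=d_2(\mathcal L-\mathcal E)$, which has the sign of $\theta-1$. Since $\tau\le1/40$, Lemma 3 gives $2\|D\|\|J\|\le0.16\,Q$ and $\|D\|^2\le1.01\,Q$. Put $\nu=\max\{1,\mu\}$, so that $N\bar G\preceq\nu I$.

*Case 1: $\theta\ge\nu$.* Here $\Omega\preceq0$ by (9), so $2\langle U,J\rangle\le0.16\,Q$. Using $\langle U,F\rangle\ge0$ and $\langle W,F^2\rangle\le0$,

$$\langle U,GF\rangle\ge\langle D,F^2\rangle=\langle B,\bar F^2\rangle-\langle D,DF+\bar FD\rangle\ge-2\|D\|^2.$$

With $\alpha=2\tau$, we get $\Theta\ge(1-0.16-0.21)Q$.

*Case 2: $\theta<\nu$.* Now $|\theta-1|\le\nu$ and $|\mu-1|\le\nu$. Put $\Phi^2=\operatorname{tr}(\bar G\Omega^2)$ and

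$$Z=(1-\theta)F+(\mu-1)GF=\bar G\Omega+(\theta-1)D+(\mu-1)\tilde D.$$

By Lemma 3(iv),

$$\langle U,Z\rangle=\Phi^2+\operatorname{tr}(\Omega CB)-(\mu-1)\operatorname{tr}(\Omega ED^2)-\langle D,(\theta-1)D+(\mu-1)\tilde D\rangle,$$

where $C=(\theta-1)I+(\mu-1)(I-2\bar G)-N\bar G$ commutes with $M$ and satisfies $\|C\|_{op}\le3\nu$. Cauchy–Schwarz and Lemma 3(iii) give

$$\langle U,Z\rangle\ge\Phi^2-4\nu\Phi\zeta-2\nu\|D\|^2,\qquad\langle W,J\rangle\le\Phi\zeta.$$

Choose $\alpha=(\mu-1)/(8\nu)$. Since $(\theta-1)\langle U,F\rangle\ge0$, we have $2\alpha\langle U,GF\rangle\ge\langle U,Z\rangle/(4\nu)$. Therefore

$$\Theta\ge0.84\,Q-\tfrac12\|D\|^2+\frac{\Phi^2}{4\nu}-3\Phi\zeta\ge0.335\,Q-9\nu\zeta^2.$$

Now $\nu\tau/\mu=\max\{1/\kappa,1/\kappa_0\}\le1/40$, so $9\nu\zeta^2\le0.231\,Q$ and $\Theta\ge Q/10$.

If $d_1=1$, Lemma 1(i) gives $\kappa_0-\kappa\ge200$. Then $\alpha/\tau=\tfrac18\big(1/\kappa+1/(\kappa_0-\kappa)\big)^{-1}>1$. □

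## D Proof of Theorem 2

### D.1 Parts (i) and (ii)

Fix a compact interval of $q$ inside the relevant set. The finite-$P$ threshold then holds on it for all large $P$. Constants below are uniform in $P$, in $q$ on this interval, and in admissible $\kappa\ge2$.

We have $d_2\le\Lambda/(\Lambda+\kappa)$ and $K/(\kappa+\Lambda)\preceq F\preceq K/\kappa$. Hence $m=O(1)$, $\mathcal E\asymp1/\kappa$, and $\mathcal L\asymp1/\kappa^2$. Also $\chi N\succeq I/T$ and $\operatorname{tr}\delta_i^2\ge|G_{+i}u_i|^4$, so

$$\chi Q\ge c_1\psi^2\kappa^2/(\kappa+\Lambda)^4.\tag{12}$$

Since $\kappa F=K(I+\tau K)^{-1}$, both $m$ and $\rho$ extend to $\tau=0$. They are equicontinuous in $(q,\tau)$ on the compact admissible set with $\tau\le1/2$.

*The $R^2$.* By Lemma 1(ii), the minimum of $m$ is attained, and a minimizer satisfies $\kappa\ge\kappa_0-2.4\ge2.6$. Thus $\tau\le0.4$ and $\mu\le2$. Minimizers are uniformly bounded, because $V-m=2\mathcal E-\mathcal L$ is positive and of order $1/\kappa$ for large $\kappa$. Lemma 1(i) excludes $d_1=1$, so the first-order condition $\langle U,GF\rangle=0$ holds. By (3), Lemma 4, and (12), $-\partial_qm$ is bounded below by a positive constant at the minimizer.

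*The Sharpe ratio.* By Lemma 2, $\rho$ is maximized at some admissible $\kappa\in[40,\infty]$. If $\kappa$ is finite, Lemma 5 supplies a direction that raises $q$ and preserves admissibility. By (3) and (12), $\dot\rho$ is bounded below by a positive constant in that direction.

If $\kappa=\infty$, we use $EK^2=q^2\Psi^2+q(1-q)\sum_i|v_i|^2v_iv_i'$. It gives

$$\rho=\frac{(bq\operatorname{tr}\Psi^2/P)^2}{P^{-1}\operatorname{tr}[(b\Psi+cVI)EK^2]}=\frac{k_1}{k_2+k_3(1/q-1)},$$

with $k_1,k_2,k_3$ independent of $q$ and bounded away from zero and infinity. Its derivative is again bounded below.

*Passing to the limit.* Let $g_P(q)$ be the maximum over admissible $\kappa$ of $V-m$ in part (i), or of $\rho$ in part (ii). It is upper semicontinuous, and its lower right derivative exceeds some $\epsilon>0$ that is independent of $P$. On any subinterval $[q,q']$, the maximum of $g_P(s)-\epsilon s$ is attained, and this can happen only at $q'$. Hence $g_P(q')-g_P(q)\ge\epsilon(q'-q)$.

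It remains to check that $g_P$ converges to the tuned limiting value. Each fixed $z>0$ gives a lower bound on $\liminf g_P$. Conversely, any limit point of the maximizers lies in $[2,\infty]$ and has limiting $d_1\le1$. It can be approximated by finite $\kappa$ with limiting $d_1<1$, that is, by positive penalties. Equicontinuity then gives the matching upper bound.

### D.2 Part (iii)

By (i) and (ii), it suffices to compare $q\le201\max\{1,b\}/c$ with $q'\in(q,2q]$. We let $c\to\infty$ with $b$ and $\Lambda$ fixed. All estimates are uniform in $P$, in $\kappa$, and over this range of model sizes, so they pass to the limit in $P$.

Let $y_i$ be the length of the projection of $v_i$ on the span of $\{v_j:j\in A\setminus\{i\}\}$. Then

$$(1-q)\sum_iEy_i^2=E\sum_{i\notin A}y_i^2\le\Lambda E|A|=\Lambda qP.$$

We have $(1+\kappa)|(I-G_{-i})v_i|\le\Lambda y_i$. The rank-one matrix

$$(1+\kappa)\delta_i=\frac{(1+\kappa)\,G_{-i}v_iv_i'G_{-i}}{\kappa+v_i'G_{-i}v_i}$$

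has norm at most one and equals $v_iv_i'+O(y_i)$ in trace norm.

Write $\psi_2=P^{-1}\operatorname{tr}\Psi^2\in[1,\Lambda]$. By the Margulis–Russo identity, up to factors $1+O(\sqrt q)$,

$$\partial_q\mathcal E=\frac{b\psi_2}{1+\kappa},\qquad\partial_q\mathcal L_0=\frac{b\psi_2}{(1+\kappa)^2},\qquad\partial_qd_2=\frac c{(1+\kappa)^2}.$$

All three quantities vanish at $q=0$, so each has elasticity $1+o(1)$ in $q$. Put $\rho_0=b^2\psi_2^2q/(Vc)$.

For the Sharpe ratio,

$$\rho=\frac{\mathcal E^2(1-d_2)}{\mathcal L_0+(V-2\mathcal E)d_2}=(1+o(1))(1-d_2)\rho_0.$$

Comparison with $\kappa\to\infty$ shows that nearly optimal $\kappa$ have $d_2=o(1)$. Hold such a $\kappa$ fixed on $[q,2q]$. It stays admissible because $d_1^2\le c_1d_2=o(1)$, and $\rho$ has elasticity $1+o(1)$. For large $c$, the tuned value of $\rho$ therefore rises by a factor of at least $\sqrt{q'/q}$.

For the $R^2$, let $g=V-m=(2\mathcal E-\mathcal L_0-Vd_2)/(1-d_2)$. The choice $1+\kappa=Vc/(b\psi_2)$ is admissible and gives $g=(1+o(1))\rho_0$. Any admissible $\kappa$ with $g\ge\rho_0/2$ has $Vd_2<2\mathcal E$, and hence $1/(1+\kappa)=O(1/c)$. On $[q,2q]$ it stays admissible, and $\mathcal E,\mathcal L_0,d_2$ are all $O(\rho_0)$. Thus $q\partial_qg=g+o(\rho_0)\ge\rho_0/4$ on that interval. □

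## E Proof of Proposition 3

Choose $m_*\in[1,V]$ such that, with $\lambda=cm_*/b$ and $F_*=\Psi(\Psi+\lambda I)^{-1}$,

$$m_*=V-bP^{-1}\operatorname{tr}(\Psi F_*)=1+m_*T^{-1}\operatorname{tr}F_*.$$

A solution exists by continuity. For a scalar $a$, define $\Gamma(a,\kappa)=P^{-1}E\operatorname{tr}[(\Psi+\lambda I)(aF-F_*)^2]$. Expanding the square gives

$$V-2a\mathcal E+a^2\mathcal L-m_*=b\,\Gamma(a,\kappa)+a^2d_2(m-m_*).\tag{13}$$

At $a=1$ this reads $(1-d_2)(m-m_*)=b\,\Gamma(1,\kappa)$, so $m\ge m_*$. Since $\rho=\max_a(2a\mathcal E-a^2\mathcal L)$, every admissible $\kappa$ satisfies

$$b\inf\Gamma\le V-\sup\rho-m_*\le\inf m-m_*\le\frac{b\,\Gamma(1,\kappa)}{1-d_2}.\tag{14}$$

These relations also hold for deterministic orderings. In the example of identical pairs in Section 4.2, $K$ is proportional to $\Psi$ at $q=1/2$ and $q=1$, so $F=F_*$ is attainable. In between, $K$ has eigenvalues 1 and 2 in positive proportions, so $\inf\Gamma>0$.

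**Part (i).** Split the signals into mutually uncorrelated clusters of identical signals. A share $w_1=n^{-5/2}$ of the signals lies in clusters of size 1, and equal shares $w_n=w_{2n}$ lie in clusters of sizes $n$ and $2n$. With $N_j$ binomial$(j,q)$, the limit as $P\to\infty$ is

$$\Gamma(a,\kappa)=\sum_{j\in\{1,n,2n\}}w_j\Big(1+\frac\lambda j\Big)E\Big(\frac{aN_j}{N_j+\kappa}-\frac j{j+\lambda}\Big)^2.$$

Let $n\to\infty$ with $b,c,q$ fixed. Then $\operatorname{rank}\Psi/T\to0$, so every $\kappa$ is admissible, $d_2\to0$, $m_*\to1$, and $\lambda\to\ell:=c/b$.

At $(a,\kappa)=(1,q\lambda)$, the terms $j=n,2n$ are $O(n^{-3})$ by binomial concentration. Hence

$$n^{5/2}\,\Gamma(1,q\lambda)\to\gamma(q):=\frac1{1+\ell}\Big[\frac{q\ell^2(1-q)^2}{(1+q\ell)^2}+1-q\Big].$$

Conversely, suppose that $\Gamma(a,\kappa)=O(n^{-5/2})$ along some sequence of $(a,\kappa)$. The event $|N_j-qj|\le\sqrt j$ has probability at least $3/4$. For $j=n,2n$ it therefore contains a value $x_j$ with

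$$(1+\kappa/x_j)/a=1+\lambda/j+O(n^{-5/4}).$$

Subtracting the two equations gives $\kappa/a\to q\ell$, and then $a\to1$. The term $j=1$ alone now gives $\liminf n^{5/2}\Gamma\ge\gamma(q)$.

By (14), both $\inf m$ and $V-\sup\rho$ equal $m_*+n^{-5/2}(b\gamma(q)+o(1))$, where $m_*$ does not depend on $q$. Complexity $cq=yb$ corresponds to $q=y/\ell$, and $\gamma(y/\ell)\to y/(1+y)^2$ as $\ell\to\infty$. This limit is strictly increasing on $(0,1]$. Fixing first a large $c$ and then a large $n$ proves (i).

**Part (ii).** Put a share $w=n^{-5}$ of the signals in clusters of size 1 and the rest in clusters of size $n$. The quantity $c\mathcal E^2/(b^2d_2)$ does not depend on $b$ or $c$. It equals $\psi_2-\min_a\Gamma_0(a,\kappa)$, where

$$\Gamma_0=\frac1PE\|naF-\Psi\|_F^2=(1-w)\,nE\Big(\frac{aN_n}{N_n+\kappa}-1\Big)^2+w\Big[q\Big(\frac{na}{1+\kappa}-1\Big)^2+1-q\Big].$$

Taking $a=1$ and $\kappa\downarrow0$ gives $\limsup n^3\inf\Gamma_0\le q$.

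Conversely, suppose $\Gamma_0=O(n^{-3})$. The central limit theorem supplies two values $x\sim qn$ of $N_n$, a distance of order $\sqrt n$ apart, each with $(1+\kappa/x)/a=1+O(n^{-2})$. Subtracting gives $\kappa/a\to0$, and then $a\to1$. Hence $n^3\inf\Gamma_0\to q$.

Fix a large $n$. Then $\sup_\kappa c\mathcal E^2/(b^2d_2)$ is strictly smaller at $q=1/2$ than at $q=1/4$. For $c<1$ every $\kappa$ is admissible, and

$$1\le\mathcal L/d_2\le bn/c+(1+b)/(1-c).$$

For a small fixed $c$ and all sufficiently small $b$, the strict inequality therefore carries over to $\sup\rho$. □

## F Proof of Proposition 4

We have $F^2\preceq F\preceq K/\kappa$ and $\operatorname{tr}[(\Psi-K)K]=\operatorname{tr}(\Psi_{1,2}\Psi_{2,1})=o(P)$. So $\Psi$ may be replaced by $K$ in $\mathcal E$ and $\mathcal L_0$. With $f=x/(x+\kappa)$, the limits are

$$\mathcal E=bq\int xf\,dH,\qquad\mathcal L_0=bq\int xf^2\,dH,\qquad d_2=cq\int f^2\,dH.$$

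Choose $m_*\in(1,V)$ with

$$V-m_*=bq\int\frac{x^2}{x+\lambda}\,dH,\qquad\lambda=cm_*/b.$$

Then (13) holds with $\Gamma=q\int(x+\lambda)\big(af-x/(x+\lambda)\big)^2dH$. This vanishes at $a=1$ and $\kappa=\lambda$, which corresponds to the KMZ penalty $z_*>0$. Hence $r:=R^2_*=1-m_*/V$ and $SR_*^2=r/(1+2r)$, where

$$q=\frac{r\,w(1-r)}{\bar R^2},\qquad\frac1{w(u)}=\frac1\psi\int\frac{x^2\,dH}{x+cVu/b}.\tag{15}$$

The reciprocal of a nonzero Stieltjes function is a complete Bernstein function (Schilling et al., 2012, Theorem 7.3). Since $w(0+)=1$, this means that

$$w(u)=1+\int_{(0,\infty]}\phi_s(u)\,\varsigma(ds),\qquad\phi_s(u)=\frac{u(1+s)}{u+s},\qquad\phi_\infty(u)=u,$$

for a finite, nonzero, positive measure $\varsigma$.

**Part (i).** Since $w'>0\ge w''$, we have $\bar R^2q''(r)=-2w'+rw''<0$. Also $q(0)=0$ and $q(\bar R^2)>1$. Thus $q(r)$ is strictly increasing and strictly concave until it reaches 1, and its inverse is strictly increasing and strictly convex.

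**Part (ii).** $SR_*$ is concave in $q$ exactly when $q$ is convex in $SR_*$. By the chain rule, this is the condition

$$rq''(r)+kq'(r)\ge0,\qquad k=\frac{1+8r}{2+4r}.$$

Put $o=r/(1-r)$ and $p=s/(1-r+s)\in(0,1]$. Differentiating (15) gives

$$\bar R^2(rq''+kq')=k-\int\Xi(p)\,\phi_s(1-r)\,\varsigma(ds),\qquad\Xi(p)=(k+2)op+2o^2p(1-p)-k.$$

The measure $\phi_s(1-r)\varsigma(ds)$ has mass $w-1\le(\bar R^2-r)/r$, with equality at $q=1$. Assume the stated bound on $\bar R^2$.

If $r\le3/5$, then $2o\le k+2$, so

$$\Xi(p)\le\Xi(1)=\frac{(6r+1)(4r-1)}{(2+4r)(1-r)}.$$

The sufficient condition $rk\ge(\bar R^2-r)\max\{\Xi(1),0\}$ is automatic for $r\le1/4$. For $r>1/4$ it is equivalent to $\bar R^2\le r^2(16r+5)/[(6r+1)(4r-1)]$, which holds by assumption.

If $3/5<r<\bar R^2\le0.81$, then $o\ge1.5$ and $1.31\le k\le2$. Maximizing the quadratic gives

$$\Xi\le\frac{(2-k)^2}8+\frac{o(2+k+o)}2\le o\Big(1.04+\frac o2+\frac k2\Big).$$

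Also $o(w-1)\le0.81-0.19\,o$. The integral is therefore at most

$$(0.81-0.19\,o)\Big(1.04+\frac o2+\frac k2\Big)\le0.94+0.2625\,k<k,$$

because the product is decreasing in $o$ for $o\ge1.5$. This proves concavity.

Conversely, suppose $\bar R^2$ exceeds the stated minimum, which is attained at $r\approx0.54$. Take $\Psi=I$, so that $w(u)=1+cVu/b$ and $p=1$. Choose $c$ so that $q(r)=1$ at the minimizing $r$. Then $rq''+kq'<0$ there and in a left neighborhood, so $SR_*$ is not concave. □
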